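\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}

\title{Near-Optimal Proxy Points for Univalent Kernels on Arbitrary
Point Sets, with an Application to Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proxy point method compresses a kernel matrix $k(X,Y)$ by sampling the
kernel at a few auxiliary points. Suppose that $k(\cdot,y)$ is bounded and
univalent on a disk of radius $R$, and that $X$ lies in the concentric disk
of radius $r$ and contains its center. In this setting, Lepilov and Xia
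bounded the relative 2-norm error for $p$ proxy points by a multiple of
$|X||Y|(r/R)^{p/4}$. With other points and weights, we obtain a multiple of
$p(r/R)^{p-1}$ that does not depend on the size of the matrix. For fixed
$r/R$, no rank-$p$ method has a better worst-case order. More generally, we
treat any finite set $X$ in a simply connected domain other than the plane,
with no separation assumption. We measure entrywise errors on a conformally
invariant scale, which controls the relative error when a univalent kernel
has no zeros. Let $\beta_p(X)$ be the least maximum modulus on $X$ of a
Blaschke product of degree $p$. The best rank-$p$ error is at least
$\beta_p(X)$ in the worst case over univalent kernels. For $0\le\nu\le p$,
there are $p+\nu$ kernel-independent proxy points with error at most
$Cp\beta_p(X)/(\nu+1)$, provided that this number is at most one. The
constant $C$ is absolute, and the factor $p/(\nu+1)$ cannot be improved
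uniformly in $X$. We deduce rank bounds and a global error bound for
hierarchically semiseparable approximations of Toeplitz matrices generated
by univalent functions.
\end{abstract}

\noindent\textbf{Key words.} kernel matrix, proxy point method, univalent
function, Blaschke product, relative error, Toeplitz matrix

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 30C55, 30E10, 41A46

\section{Introduction}

Fast algorithms for kernel matrices rely on replacing large blocks
$k(X,Y)$ by products of thin factors. Algebraic tools such as the SVD find
the best factors, but they must read the whole block. A proxy point method
instead takes one factor to be $k(Z,Y)$ for a small set $Z$, and takes the
other from a formula that involves only the geometry. This paper asks how
much accuracy is lost by doing so.

Ye, Xia, and Ying \cite{YXY} analyzed the method for the kernels
$(x-y)^{-d}$, using the trapezoidal rule on a circle. They obtained relative
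errors that decay essentially like $(r/R)^{p/2}$, where $p=|Z|$ and $r<R$
are the radii of two concentric circles separating $X$ from $Y$. Lepilov
and Xia \cite{LX} extended the approach to kernels that are analytic in $x$
on the larger disk, with the rate $(r/R)^{p/4}$. For bounded univalent
kernels, and sets $X$ containing the center and at least one other point,
their Proposition~2.2 gives a relative 2-norm error of order
\begin{equation}\label{eq:old}
|X|\,|Y|\,(r/R)^{p/4}.
\end{equation}

Better results are known for absolute errors and for special kernels. For
bounded analytic functions, Osipenko \cite{Os} found the optimal recovery
formula, and Fisher and Micchelli \cite{FM} showed that the best error in
dimension $p$ is the least norm $\beta_p(X)$ of a Blaschke product. Webb
\cite{Webb} bounds the absolute error of rational interpolation by a
Zolotarev-type number times the norm of an operator built from the kernel.
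Both theories give the rate $(r/R)^p$ on disks, so that rate is not new.
Relative bounds are available for matrices with displacement structure
\cite{BT,BKW}, and Moussa \cite{Mo} proved that skeleton decompositions
minimize the entrywise relative error for the real Cauchy kernel. A general
univalent kernel, however, need not have low displacement rank. It may also
be unbounded, or far larger near the boundary than on $X$.

Our main results, Theorems~\ref{thm:main} and~\ref{thm:opt}, show that
$\beta_p(X)$ still governs a relative form of the error for univalent
kernels, on every finite set $X$. They also give the sharp order of the
price to be paid. Let $e_p(X)$ be the worst-case entrywise error of the best
rank-$p$ approximation, on the scale defined in Section~\ref{sec:acc}. Then
\begin{equation}\label{eq:new}
\beta_p(X)\le e_p(X),\qquad
e_{p+\nu}(X)\le C\,\frac{p}{\nu+1}\,\beta_p(X)\qquad(0\le\nu\le p),
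\end{equation}
where the second bound holds whenever its right side is at most one. It is
achieved by a proxy point method whose points and weights do not depend on
the kernel. Thus $2p$ proxy points match the worst-case accuracy of the best
rank-$p$ approximation up to an absolute constant, once that accuracy is
below an absolute threshold. For all $p$ and $\nu$, some set $X$ requires
the factor $p/(\nu+1)$.

One further proxy point turns these estimates into normwise relative bounds.
In the setting of \cite{LX}, Corollary~\ref{cor:disk} replaces
\eqref{eq:old} by the optimal order $p(r/R)^{p-1}$. It needs neither
boundedness of the kernel nor a point of $X$ at the center.

Section~\ref{sec:acc} contains the error analysis and the lower bounds.
Section~\ref{sec:toep} applies the analysis to hierarchically semiseparable
(HSS) approximations of the Toeplitz matrices studied in \cite{LX}.
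Section~\ref{sec:disc} compares the bounds and states their limits, and
Section~\ref{sec:ext} treats kernels of faster growth. Our notation is as
follows.
\begin{itemize}
\item $\mathcal B(c,r)$ is an open disk, $\D=\mathcal B(0,1)$, and
$\Omega\ne\CC$ is a simply connected plane domain. The sets
$X\subset\Omega$ and $Y$ are finite and nonempty, and
$k(X,Y)=(k(x,y))_{x\in X,y\in Y}$.
\item A kernel $k:\Omega\times Y\to\CC$ is \emph{analytic} or
\emph{univalent} if every $k(\cdot,y)$ has that property on $\Omega$.
\item On $\D$, the pseudohyperbolic metric is
$\rho(x,z)=|x-z|/|1-\bar xz|$, and the hyperbolic metric is
$d=\log\frac{1+\rho}{1-\rho}$. A Riemann map carries both to $\Omega$.
\item $M(t,h)=\frac1{2\pi}\int_0^{2\pi}|h(te^{i\phi})|\,d\phi$, and $dA$ is
Euclidean area. The letter $C$ denotes absolute constants that may change
from line to line.
\end{itemize}

\section{Accuracy of the proxy point method on arbitrary point sets}
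\label{sec:acc}

Given proxy points $Z\subset\Omega$ and weights $u_z(x)$, we use the
approximation
\begin{equation}\label{eq:form}
k(X,Y)\approx U\,k(Z,Y),\qquad U=(u_z(x))_{x\in X,z\in Z}.
\end{equation}
The geometry enters through
\[
\theta_Z(x)=\prod_{z\in Z}\rho(x,z),\qquad
\beta_p(X)=\inf_{|Z|=p}\ \max_{x\in X}\theta_Z(x).
\]
On $\D$, the function $\theta_Z$ is the modulus of the Blaschke product with
zeros $Z$. By continuity, the infimum is unchanged if we allow repeated
points or require $Z$ to avoid a given point. It vanishes exactly when
$|X|\le p$.

The kernel enters through a seminorm. Let $\psi_x:\D\to\Omega$ be a
conformal map with $\psi_x(0)=x$. For $f$ analytic on $\Omega$, put
\begin{equation}\label{eq:N}
N_x(f)=\sup_{0<t<1}\frac{1-t}{t}\,M\bigl(t,\,f\circ\psi_x-f(x)\bigr).
\end{equation}
The Schwarz lemma gives $N_x(f)\le2\sup_\Omega|f|$. For univalent functions
we use three classical facts \cite[Chapter~2]{Du}. If $g$ is univalent on
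$\D$ with $g(0)=0$ and $g'(0)=1$, then
\[
M(t,g)\le\frac t{1-t},\qquad
\frac{|\zeta|}{(1+|\zeta|)^2}\le|g(\zeta)|\le\frac{|\zeta|}{(1-|\zeta|)^2},
\qquad g(\D)\supset\mathcal B(0,\tfrac14).
\]
The first is Littlewood's inequality, and the others are Koebe's theorems.
For $f$ univalent on $\Omega$, they give
\begin{equation}\label{eq:koebe}
N_x(f)=|\psi_x'(0)f'(x)|,\qquad
|f(x')-f(x)|\ge\tfrac14\rho(x,x')N_x(f).
\end{equation}
If $f$ also has no zeros, they give $N_x(f)\le4|f(x)|$. In that case an
error of $\eta N_x(f)$ is a relative error of at most $4\eta$. All of these
quantities are conformally invariant, so in the proofs we may take
$\Omega=\D$ and move any one point to the origin.

\subsection{Entrywise accuracy}

We start with an explicit formula that works for any choice of proxy points.
It is Blaschke product interpolation in the spirit of \cite{Os}, applied on
a slightly smaller disk centered at the evaluation point. The radius
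$1-1/p$ is the one in Littlewood's coefficient estimate.

\begin{proposition}\label{prop:explicit}
Let $Z\subset\Omega$ have $p\ge2$ points, and let $x\in\Omega$ satisfy
$\theta_Z(x)\le1/16$. There are weights $u_z(x)$ such that, for every $f$
analytic on $\Omega$,
\[
\Bigl|f(x)-\sum_{z\in Z}u_z(x)f(z)\Bigr|\le3p\,\theta_Z(x)\,N_x(f).
\]
\end{proposition}

\begin{proof}
If $x\in Z$, use the sample at $x$. Otherwise take $\Omega=\D$ and $x=0$.
Put $t=1-1/p$, $J=\{z\in Z:|z|<t\}$, and
\[
B(\zeta)=\prod_{z\in J}\frac{t(\zeta-z)}{t^2-\bar z\zeta},\qquad b=B(0).
\]
Since $|z|/t\ge1$ for $z\notin J$, we have
$|b|\le t^{-p}\theta_Z(0)\le1/4$. Define
\begin{equation}\label{eq:weights}
u_z=-\frac{b}{(1-|b|^2)\,zB'(z)}\quad(z\in J),\qquad
u_z=0\quad(z\notin J).
\end{equation}
For analytic $h$, the residue theorem gives
\[
h(0)-(1-|b|^2)\sum_zu_zh(z)
=\frac1{2\pi i}\int_{|\zeta|=t}\frac{b\,h(\zeta)}{\zeta B(\zeta)}\,d\zeta.
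\]
On the contour, $1/B=\bar B$. For $h=1$ the right side is therefore $|b|^2$,
and so $\sum_zu_z=1$. Taking $h=f-f(0)$, we bound the error by
\[
\frac{|b|}{1-|b|^2}\,\frac{t}{1-t}\,N_0(f)
\le\frac{16}{15}\,t^{1-p}\,p\,\theta_Z(0)N_0(f).
\]
Finally, $t^{1-p}\le e$ and $16e/15<3$.
\end{proof}

We next show that adding a proportion $\delta$ of new points reduces the
factor $p$ to $C/\delta$. Two counting lemmas are needed. Call a set
\emph{separated} if its points are at mutual hyperbolic distance at least
one.

\begin{lemma}\label{lem:net}
Let $B$ be a Blaschke product of degree $p$. Every separated subset $\Gamma$
of $\{z\in\D:|B(z)|\le1/2\}$ has at most $Cp$ points.
\end{lemma}

\begin{proof}
The open hyperbolic disks of radius $1/2$ about the points of $\Gamma$ are
disjoint. On them, the Schwarz--Pick lemma gives
$|B|\le\tanh(\frac12\log3+\frac14)<2/3$. Hence
$v=\min\{-\log|B|,\log\frac32\}$ equals $\log\frac32$ on these disks, all of
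which have the same hyperbolic area. The function $v$ is Lipschitz and
vanishes on $\partial\D$. Hardy's inequality for the disk and the change of
variables $w=B(z)$, which is $p$-to-one, give
\[
\frac{|\Gamma|}{C}\le\int_\D\frac{v^2\,dA}{(1-|z|)^2}
\le4\int_\D|\nabla v|^2\,dA
=4p\int_{2/3<|w|<1}\frac{dA}{|w|^2}=8\pi p\log\tfrac32.\qedhere
\]
\end{proof}

The second lemma is a Schur test with powers of the Poisson kernel, a
standard device for integral operators on the disk (compare \cite{FR}). We
work with cubes because they yield the full factor $e^{-s}$.

\begin{lemma}\label{lem:schur}
Let $\Gamma\subset\D$ be finite and separated, and let $s\ge0$. For
$c\in\Gamma$, put
\[
H(c)=\sum_{w\in\Gamma,\ d(c,w)>s}\bigl(1+d(c,w)-s\bigr)e^{-d(c,w)}.
\]
Then $\sum_{c\in\Gamma}H(c)^3\le Ce^{-s}|\Gamma|$.
\end{lemma}

\begin{proof}
Let $P(z)=(1-|z|^2)/|1-z|^2$ and $\alpha\in\{1/3,2/3\}$. The mean of
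$|1-z|^{-2\alpha}$ over $|z|=t$ is bounded for $\alpha=1/3$, and is at most
$C(1-t)^{-1/3}$ for $\alpha=2/3$. In both cases, the mean of $P^\alpha$ over
the circle $d(0,z)=u$ is at most $Ce^{-u/3}$.

The automorphism $\psi$ of $\D$ with $\psi(0)=c$ and $\psi(1)=1$ satisfies
$P\circ\psi=P(c)P$. Apply Harnack's inequality on the disjoint hyperbolic
disks of radius $1/2$ about the points of $\Gamma$, and integrate in
hyperbolic polar coordinates about $c$. For $\ell\ge0$, this gives
\[
\sum_{w\in\Gamma,\ d(c,w)\le\ell}\Bigl(\frac{P(w)}{P(c)}\Bigr)^\alpha
\le C\int_0^{\ell+1/2}e^{-u/3}\sinh u\,du\le Ce^{2\ell/3}.
\]
Write $H(c)=\sum_wG(c,w)$, where $G$ is symmetric and vanishes for
$d(c,w)\le s$. Summing over the shells $s+j<d(c,w)\le s+j+1$, we get
\begin{equation}\label{eq:schur}
\sum_wG(c,w)\Bigl(\frac{P(w)}{P(c)}\Bigr)^\alpha
\le C\sum_{j\ge0}(2+j)e^{-(s+j)/3}\le Ce^{-s/3}.
\end{equation}
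By H\"older's inequality,
\[
H(c)^3\le\Bigl[\sum_wG(c,w)\Bigl(\frac{P(w)}{P(c)}\Bigr)^{1/3}\Bigr]^2
\sum_wG(c,w)\Bigl(\frac{P(c)}{P(w)}\Bigr)^{2/3}.
\]
The squared bracket is at most $Ce^{-2s/3}$. Now sum over $c$, and use
\eqref{eq:schur} with $\alpha=2/3$ and the roles of $c$ and $w$ exchanged.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$Z_0\subset\Omega$ have $p\ge1$ points, and let $0\le\nu\le p$ be an
integer. One can add at most $\nu$ points to $Z_0$ to obtain a set
$Z\subset\Omega$ such that, at every $x\in\Omega$ with
\[
\eta(x):=C_0\,\frac{p}{\nu+1}\,\theta_{Z_0}(x)\le1,
\]
there are weights $u_z(x)$ for which
\[
\Bigl|f(x)-\sum_{z\in Z}u_z(x)f(z)\Bigr|\le\eta(x)\,N_x(f)
\qquad\text{for every $f$ analytic on $\Omega$.}
\]
\end{theorem}

\begin{proof}
We will write the error as an area integral over a sublevel set of a
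Blaschke product. An analytic factor $W$ damps the part of this set that is
far from $x$. Such cutoffs and damping factors are familiar from
$\bar\partial$ methods \cite[Chapter~VIII]{Ga}. The cost of the damping is
that $|W(x)|$ may be small. We compensate by adding proxy points wherever
this happens, and the two lemmas show that few are needed.

\emph{Step 1: the new points.}
Take $\Omega=\D$. Let $B$ be the Blaschke product with zeros $Z_0$, let
$S=\{z\in\D:|B(z)|\le1/2\}$, and let $\Gamma$ be a maximal separated subset
of $S$. Every point of $S$ is at distance less than one from $\Gamma$.
Define $s$ by
\[
e^s=C_*\,\frac p{\nu+1},
\]
where $C_*\ge2e^2$ is an absolute constant, so that $s\ge2$. With $H$ as in
Lemma~\ref{lem:schur}, put $m_c=\lceil50H(c)\rceil$ if $H(c)>1$, and $m_c=0$
otherwise. By Lemmas~\ref{lem:net} and~\ref{lem:schur},
\[
\sum_cm_c\le51\sum_cH(c)^3\le Ce^{-s}p<\nu+1
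\]
once $C_*$ is large enough. For each $c\in\Gamma$, add $m_c$ points within
hyperbolic distance $0.09$ of $c$, keeping all proxy points distinct. This
defines $Z$, and at most $\nu$ points have been added.

\emph{Step 2: the damping factor.}
Fix $x$ with $\eta(x)\le1$. We may assume $x\notin Z$. We will take
$C_0\ge17$, so that $|B(x)|<1/8$ and $x\in S$. Move $x$ to $0$ by an
automorphism, choose $c\in\Gamma$ with $d(0,c)<1$, and write $m=m_c$. Let
$E$ be the Blaschke product whose zeros are the $m$ points added for $c$,
with $E=1$ if $m=0$. These zeros have modulus at most $1/2$, because
$1.09<\log3$. Put
\[
Q=BE,\qquad
W(\zeta)=\prod_{w\in\Gamma,\ d(c,w)>s}
\Bigl(\frac{\zeta-w}{1-\bar w\zeta}\Bigr)^{\lceil3(d(c,w)-s)\rceil}.
\]
Each $w$ in the product has $d(0,w)\ge d(c,w)-1\ge1$. Hence
$-\log|w|=2\operatorname{artanh}(e^{-d(0,w)})\le3e^{1-d(c,w)}$. Since
$9e<25$, we obtain
\begin{equation}\label{eq:center}
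|W(0)|\ge e^{-25H(c)},\qquad |Q(0)|\le2^{-m}|B(0)|.
\end{equation}

Let $\kappa=e^{s+2}+6m$. We claim that
\begin{equation}\label{eq:damp}
|W(\zeta)|\le\min\{1,\kappa^2(1-|\zeta|)^2\}
\qquad\text{whenever }|Q(\zeta)|\le1/4.
\end{equation}
The bound $|W|\le1$ is clear. If $|Q(\zeta)|\le1/4$, then $\zeta\in S$ or
$|E(\zeta)|\le1/2$. In the first case, choose $w\in\Gamma$ with
$d(\zeta,w)<1$. Then $\rho(\zeta,w)<1/2$, and $2^{-3}<e^{-2}$ gives
\[
|W(\zeta)|\le e^{2s-2d(c,w)}\le e^{2s+4-2d(0,\zeta)}
\le e^{2s+4}(1-|\zeta|)^2.
\]
(The first inequality is trivial when $d(c,w)\le s$.) In the second case,
$m\ge1$, and each factor of $E$ has modulus at least $1-3(1-|\zeta|)$.
Bernoulli's inequality then forces $6m(1-|\zeta|)\ge1$. This proves
\eqref{eq:damp}.

\emph{Step 3: the error formula.}
Fix a smooth function $\chi_0$ that equals $1$ on $[0,1/8]$ and $0$ on
$[1/4,\infty)$. Then $\chi=\chi_0(|Q|)$ is smooth, has compact support in
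$\D$, and equals $1$ near $0$ and near the zeros of $Q$. By the
Schwarz--Pick lemma, $|\bar\partial\chi|\le C|Q'|\le C/(1-|\zeta|)$.

For $h$ analytic on $\D$, the poles of $hW/(\zeta Q)$ are simple. The
Cauchy--Pompeiu formula expresses the sum of their residues as an area
integral. After multiplication by $Q(0)/W(0)$, it reads
\begin{equation}\label{eq:pompeiu}
h(0)-\sum_{Q(z)=0}v_zh(z)
=-\frac{Q(0)}{\pi W(0)}\int_\D\frac{hW}{\zeta Q}\,\bar\partial\chi\,dA,
\qquad v_z=-\frac{Q(0)W(z)}{W(0)\,zQ'(z)}.
\end{equation}
Suppose that $M(t,h)\le\mu/(1-t)$ for all $t$. We have $1/8\le|Q|\le1/4$ on
the support of $\bar\partial\chi$. Using polar coordinates and
\eqref{eq:damp}, we bound the modulus of the integral by
\[
C\mu\int_0^1\min\{(1-t)^{-2},\kappa^2\}\,dt\le2C\mu\kappa.
\]
Next, \eqref{eq:center} gives
\[
\Bigl|\frac{Q(0)}{W(0)}\Bigr|\,\kappa
\le|B(0)|\,2^{-m}e^{25H(c)}(e^{s+2}+6m)\le Ce^s|B(0)|.
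\]
Indeed, either $H(c)\le1$ and $m=0$, or else
$2^{-m}e^{25H(c)}\le(\sqrt e/2)^m$, which decays geometrically. We can
therefore fix an absolute constant $C_0\ge17$ such that
\begin{equation}\label{eq:half}
\Bigl|h(0)-\sum_zv_zh(z)\Bigr|\le\tfrac12\mu\,\eta(x).
\end{equation}

\emph{Step 4: normalization.}
Taking $h=1$ and $\mu=1$ in \eqref{eq:half} shows that $v=\sum_zv_z$
satisfies $|v|\ge1/2$. Put $u_z=v_z/v$ at the zeros of $Q$, and $u_z=0$ at
the other points of $Z$. These weights sum to one. If $N_0(f)$ is finite,
apply \eqref{eq:half} with $h=f-f(0)$ and $\mu=N_0(f)$ to get
\[
\Bigl|f(0)-\sum_zu_zf(z)\Bigr|
=\frac1{|v|}\Bigl|\sum_zv_zh(z)\Bigr|\le\eta(x)N_0(f).\qedhere
\]
\end{proof}

\subsection{Comparison with the best low-rank approximation}

Let $e_p(X)$ be the infimum of all $\eta$ with the following property: for
every finite $Y$ and every univalent kernel on $\Omega\times Y$, some matrix
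$\tilde K$ of rank at most $p$ satisfies
\begin{equation}\label{eq:entry}
|k(x,y)-\tilde K_{x,y}|\le\eta\,N_x(k(\cdot,y))\qquad(x\in X,\ y\in Y).
\end{equation}
Here $\tilde K$ may depend on the kernel in any way.

We use the theorem of Fisher and Micchelli \cite{FM} in the following form.
For $X\subset\D$ and every subspace $V\subset\CC^X$ of dimension $p$,
\begin{equation}\label{eq:FM}
\sup_{\|h\|_{H^\infty(\D)}\le1}\ \inf_{v\in V}\ \max_{x\in X}|h(x)-v(x)|
\ge\beta_p(X).
\end{equation}

\begin{theorem}\label{thm:opt}
Let $p\ge1$ and $0\le\nu\le p$ be integers.
\begin{enumerate}
\item[(i)] Every finite $X\subset\Omega$ satisfies $e_p(X)\ge\beta_p(X)$.
\item[(ii)] Suppose that $\eta=2C_0p\beta_p(X)/(\nu+1)\le1$. There are a
set $Z$ of at most $p+\nu$ points and a matrix $U$ such that
$\tilde K=Uk(Z,Y)$ satisfies \eqref{eq:entry} for every analytic kernel. In
particular, $e_{p+\nu}(X)\le\eta$.
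\item[(iii)] There is a finite $X\subset\D$ with
\[
0<\beta_p(X)\le e^{-p/(\nu+1)},\qquad
e_{p+\nu}(X)\ge\frac1{17}\,\frac p{\nu+1}\,\beta_p(X).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\Omega=\D$, assume $p<|X|$, and let $\eta>e_p(X)$. For $|y|=1$,
the function $f_y(x)=1/(1-\bar yx)$ is univalent, and
$N_x(f_y)=(1-|x|^2)/|1-\bar yx|^2$ is the Poisson kernel. Consider the
$p$-dimensional subspaces of $\CC^X$ that contain a vector $v$ with
$|f_y(x)-v(x)|\le\eta N_x(f_y)$ on $X$. For each $y$ they form a closed
subset of the Grassmannian. By the choice of $\eta$, any finitely many of
these subsets intersect. Compactness gives one subspace $V$ that works for
all $y$.

Let $\lambda\in\CC^X$ satisfy $\sum_x\lambda_xv(x)=0$ for all $v\in V$. Then
\[
\Bigl|\sum_x\lambda_xf_y(x)\Bigr|\le\eta\sum_x|\lambda_x|N_x(f_y).
\]
For $h\in H^\infty$, Cauchy's formula says that $h(x)$ is the mean of
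$h(y)f_y(x)$ over $|y|=1$. The Poisson kernel has mean one, so
$|\sum_x\lambda_xh(x)|\le\eta\|\lambda\|_1\|h\|_{H^\infty}$. By duality, the
left side of \eqref{eq:FM} is at most $\eta$. Hence $\eta\ge\beta_p(X)$.

(ii) If $|X|\le p$, take $Z=X$. Otherwise choose a set $Z_0$ of $p$ points
with $\theta_{Z_0}\le2\beta_p(X)$ on $X$, and apply Theorem~\ref{thm:main}.

(iii) For $0<q<1$, let $Y$ be the set of $l$th roots of unity, let $X=qY$,
and take the rotated Koebe functions
\begin{equation}\label{eq:example}
k(x,y)=\frac{x\bar y}{(1-x\bar y)^2}=\sum_{n\ge1}n(x\bar y)^n.
\end{equation}
The Blaschke product $z^p$ shows that $\beta_p(X)\le q^p$. The matrix
$K=k(X,Y)$ is circulant, and its singular values are
\begin{equation}\label{eq:sv}
l\sum_{n\ge1,\ n\equiv j\ (\mathrm{mod}\ l)}nq^n,\qquad 0\le j<l.
\end{equation}
Take $q=e^{-1/(\nu+1)}$ and $l>p+2\nu+1$. The sequence $nq^n$ decreases for
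$n\ge\nu+1$. The indices $\nu+1\le j\le p+2\nu+1$ therefore show that
\[
\sigma_{p+\nu+1}(K)\ge l(p+2\nu+1)q^{p+2\nu+1}\ge l\,e^{-2}pq^p.
\]
On the other hand,
\[
N_x(k(\cdot,y))=(1-q^2)\frac{|1+x\bar y|}{|1-x\bar y|^3}
\le\frac{1+q}{1-q}\cdot\frac{1-q^2}{|1-x\bar y|^2}.
\]
The row and column sums of the last fraction are $l(1+o(1))$ as
$l\to\infty$. So \eqref{eq:entry} implies
$\|K-\tilde K\|_2\le\eta\,l(1+o(1))(1+q)/(1-q)$. By concavity,
$(1-q)/(1+q)=\tanh\frac1{2(\nu+1)}\ge\tanh(\frac12)/(\nu+1)$. The
Eckart--Young theorem now gives
\[
e_{p+\nu}(X)\ge(1-o(1))\,e^{-2}\tanh(\tfrac12)\,\frac{pq^p}{\nu+1}.
\]
Since $e^{-2}\tanh(\frac12)>1/17$, any large $l$ will do.
\end{proof}

The sets in (iii) satisfy the hypothesis of (ii) once $p/(\nu+1)$ exceeds an
absolute constant. Thus the factor $p/(\nu+1)$ has the right order, and it
is needed by every low-rank method.

\subsection{Normwise accuracy for kernel matrices}

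If a univalent kernel has no zeros, \eqref{eq:entry} already gives a
relative Frobenius norm error of $4\eta$. In general, $X$ may cluster around
a zero of $k(\cdot,y)$. One additional proxy point removes this difficulty.
Put
\[
\delta(x)^2=\frac1{|X|}\sum_{x'\in X}\rho(x,x')^2,
\]
and let $x_*$ be a point of $X$ at which $\delta$ is smallest.

\begin{lemma}\label{lem:anchor}
Every $f$ univalent on $\Omega$ satisfies
\[
\sum_{x\in X}\rho(x,x_*)^2N_x(f)^2\le128\sum_{x\in X}|f(x)|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:koebe},
\[
\frac{|X|}{16}\sum_x\delta(x)^2N_x(f)^2
\le\sum_{x,x'}|f(x)-f(x')|^2\le2|X|\sum_x|f(x)|^2.
\]
The triangle inequality for $\rho$ and Minkowski's inequality give
$\rho(x,x_*)\le\delta(x)+\delta(x_*)\le2\delta(x)$.
\end{proof}

\begin{proposition}\label{prop:norm}
Let $p\ge1$, $0\le\nu\le p$, and $C_1=46C_0$. Suppose that
$\eta=C_1p\beta_p(X)/(\nu+1)\le1$. There are a set $Z$ of at most $p+\nu+1$
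points and a matrix $U$ such that every $f$ univalent on $\Omega$ satisfies
\[
\|f(X)-Uf(Z)\|_2\le\eta\,\|f(X)\|_2.
\]
Hence \eqref{eq:form} has relative Frobenius norm error at most $\eta$ for
every univalent kernel.
\end{proposition}

\begin{proof}
We may assume $|X|>p$. Choose a set $Z'$ of $p$ points with $x_*\notin Z'$
and $\theta_{Z'}\le2\beta_p(X)$ on $X$. Apply Theorem~\ref{thm:main} to
$Z_0=Z'\cup\{x_*\}$. Since $p+1\le2p$, the error at $x\in X$ is at most
\[
4C_0\,\frac p{\nu+1}\,\beta_p(X)\,\rho(x,x_*)N_x(f).
\]
Now use Lemma~\ref{lem:anchor} and $4\sqrt{128}<46$.
\end{proof}

For the concentric disks of \cite{LX}, the points, weights, and constants
are all explicit.

\begin{corollary}\label{cor:disk}
Let $\Omega=\mathcal B(c,R)$, $X\subset\overline{\mathcal B(c,r)}$, and
$q=r/R\in(0,1)$. Let $p\ge2$ satisfy $68pq^{p-1}\le1$. Let $Z$ consist of
$x_*$ and $p-1$ other points equally spaced on $|z-c|=r$, and take $U$ from
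Proposition~\ref{prop:explicit}. For every univalent kernel, $K=k(X,Y)$
satisfies
\begin{align}
\|K-Uk(Z,Y)\|_F&\le68\,pq^{p-1}\|K\|_F,\label{eq:frob}\\
\|K-Uk(Z,Y)\|_2&\le68\sqrt{2p_0}\;pq^{p-1}\|K\|_2,\label{eq:spec}
\end{align}
where $p_0=p_0(q)$ is the least integer $j\ge2$ with
$68jq^{j-1}\le1/\sqrt2$. Conversely, the supremum of
$\sigma_{p+1}(K)/\|K\|_2$ over all such $X$, $Y$, and $k$ is at least
$(1-q)pq^{p-1}$.
\end{corollary}

\begin{proof}
Scale so that $\Omega=\D$. The points on the circle solve $z^{p-1}=a$ for
some $a$ with $|a|=q^{p-1}$. For $x\in X$,
\[
\theta_Z(x)=\rho(x^{p-1},a)\rho(x,x_*)\le2q^{p-1}\rho(x,x_*)\le1/16.
\]
Proposition~\ref{prop:explicit} and Lemma~\ref{lem:anchor} give
\eqref{eq:frob}, because $6\sqrt{128}<68$. Applying \eqref{eq:frob} with
$p_0$ points shows that $\sum_{j>p_0}\sigma_j(K)^2\le\frac12\|K\|_F^2$.
Hence $\|K\|_F^2\le2p_0\|K\|_2^2$, and \eqref{eq:spec} follows.

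For the converse, add the constant $\gamma=q/(1-q)$ to the kernel
\eqref{eq:example}. This adds $l\gamma$ to the value with $j=0$ in
\eqref{eq:sv}. Since $nq^n\le\gamma$ for all $n$, we have
$\|K\|_2/l\to\gamma$ as $l\to\infty$. The sequence $nq^n$ is log-concave
and $pq^p\le q$, so the values with $0\le j\le p$ are all at least $lpq^p$.
Thus $\sigma_{p+1}(K)\ge lpq^p$ for $l>p$, and the claim follows.
\end{proof}

\section{HSS approximations of Toeplitz matrices with univalent generators}
\label{sec:toep}

As in \cite{LX}, let $T=(t_{i-j})_{i,j=1}^n$, where $t_{\pm i}=f_\pm(\pm i)$
for $1\le i<n$, and $f_\pm$ is univalent on $\mathcal B(\pm n/2,n/2)$. The
diagonal entry is arbitrary. The proxy point step in \cite{LX} is applied
only to the middle half of each index block, in order to keep the sets
separated. Our bounds apply to a whole block row at once.

\subsection{Number of proxy points for a full block row}

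Let $I=\{a+1,\dots,a+m\}\subset\{1,\dots,n\}$, with complement $I^c$. Let
$\Omega_I$ be the open disk with diameter $(a,a+m+1)$. For $j\in I^c$, each
of the disks $\Omega_I-j$ and $j-\Omega_I$ lies in one of the disks
$\mathcal B(\pm n/2,n/2)$. So every column of $T_{I\times I^c}$, and every
row of $T_{I^c\times I}$, is the restriction to $I$ of a function univalent
on $\Omega_I$.

\begin{corollary}\label{cor:toep}
Let $0<\tau\le1/e$. For a suitable absolute constant $C_2$, there is a proxy
point formula with at most
\[
r(m,\tau)=\frac4{\pi^2}\log(2m)
\Bigl(\log\frac1\tau+\log\log\frac1\tau+C_2\Bigr)
\]
points such that $\|f(I)-Uf(Z)\|_2\le\tau\|f(I)\|_2$ for every $f$ univalent
on $\Omega_I$. The matrix $U$ depends only on $m$ and $\tau$. In particular,
the formula approximates $T_{I\times I^c}$ and $(T_{I^c\times I})^T$ with
relative Frobenius norm error at most $\tau$.
\end{corollary}

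\begin{proof}
The case $m=1$ is trivial. The map $z\mapsto(z-a)/(a+m+1-z)$ takes
$\Omega_I$ onto the right half-plane and $I$ into $[1/m,m]$. By
\cite[Corollary~3.2 and Theorem~3.3]{BT}, there is a rational function of
degree at most $p$ that has modulus one on the imaginary axis and modulus at
most $2\exp(-\pi^2p/(2\log(4m^2)))$ on $[1/m,m]$. This function is a
quotient of Blaschke products of the half-plane, and its numerator obeys the
same bound. Hence
\[
\beta_p(I)\le2\exp\Bigl(-\frac{\pi^2p}{4\log(2m)}\Bigr).
\]
Put $\Lambda=\log(1/\tau)$, and apply Proposition~\ref{prop:norm} with
\[
p=\Bigl\lceil\frac4{\pi^2}\log(2m)\log\frac{2C_1\Lambda}\tau\Bigr\rceil,
\qquad\nu=\lfloor p/\Lambda\rfloor.
\]
The error is at most $C_1\Lambda\beta_p(I)\le\tau$. The number of points is
at most $(1+1/\Lambda)p+1\le r(m,\tau)$ if $C_2$ is large enough.
Translating $I$ translates $Z$ and leaves $U$ unchanged.
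\end{proof}

At a fixed relative Frobenius tolerance, all HSS block rows and columns
therefore have numerical rank $O(\log n)$, uniformly in $f_\pm$. In
\cite[Section~3.2]{LX}, a rank of this order is assumed, and a bound
$O(\log^2n)$ is announced.

\subsection{A global error bound}

The block estimates combine into a bound for the whole matrix, by the usual
nested projection argument for hierarchical matrices (see \cite{Bo}).

\begin{corollary}\label{cor:hss}
Let $L\ge1$, let $2^L$ divide $n$, and let $0<\tau\le1/e$. On the tree
obtained by $L$ successive bisections, there is an HSS matrix $\tilde T$ of
HSS rank at most $r(n/2,\tau)$ with
\[
\|T-\tilde T\|_F\le\sqrt{2L}\;\tau\,\|T\|_F.
\]
Its bases do not depend on $f_\pm$. They are the same for rows and columns,
and for all nodes of a level.
\end{corollary}

\begin{proof}
For a node $I$ other than the root, let $U_I$ be the matrix from
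Corollary~\ref{cor:toep}. At a leaf, let $V_I$ be the range of $U_I$. At a
node with children $I'$ and $I''$, let $V_I$ be the range of $\Pi U_I$,
where $\Pi$ is the orthogonal projector onto $V_{I'}\oplus V_{I''}$. These
spaces are nested and have dimension at most $r(n/2,\tau)$.

Let $f$ be univalent on $\Omega_I$. Write $v=f(I)$, and let $\tilde v$ be
its proxy point approximation. Then
\[
\|v-\Pi\tilde v\|_2^2\le\|v-\Pi v\|_2^2+\tau^2\|v\|_2^2.
\]
Since $\Omega_{I'},\Omega_{I''}\subset\Omega_I$, induction on the height $h$
of $I$ gives
\[
\operatorname{dist}(v,V_I)^2\le(h+1)\tau^2\|v\|_2^2\le L\tau^2\|v\|_2^2.
\]
Let $P_I$ be the orthogonal projector onto $V_I$. Keep the diagonal leaf
blocks of $T$, and replace each sibling block $F=T_{I\times J}$ by
$P_IFP_J^T$. The last estimate applies to the columns and rows of $F$, so
\[
\|F-P_IFP_J^T\|_F^2\le\|F-P_IF\|_F^2+\|F-FP_J^T\|_F^2
\le2L\tau^2\|F\|_F^2.
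\]
The sibling blocks are disjoint, and summing over them completes the proof.
\end{proof}

\section{Discussion and a numerical comparison}
\label{sec:disc}

The rate in Corollary~\ref{cor:disk} cannot be reached by a finer analysis
of the formula in \cite{LX}. For the constant function $1$, the trapezoidal
rule on the circle of radius $\sqrt{Rr}$ returns
$1/(1-((x-c)/\sqrt{Rr})^p)$; compare \cite[Lemma~2.1]{YXY}. At $|x-c|=r$,
its error has order $(r/R)^{p/2}$. The constant function is a limit of
univalent ones, so the same obstruction holds for univalent kernels.

\begin{example}
Take $R/r=2$, $|X|=|Y|=10^4$, and a relative 2-norm tolerance of $10^{-10}$.
Then $p_0=12$ in Corollary~\ref{cor:disk}. The table evaluates the bounds;
it does not report an experiment.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Number of points guaranteed to suffice by \cite[Proposition~2.2]{LX} & 284\\
Number of points guaranteed to suffice by \eqref{eq:spec}, for all sizes
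& 49\\
Lower bound on the rank needed by any method to cover all sizes & 39\\
\hline
\end{tabular}
\end{center}
\end{example}

Our results have the following limits. The lower bound for every set $X$
concerns the entrywise error \eqref{eq:entry}; in the 2-norm, we prove
optimality only in the worst case over sets in concentric disks. The
constant $C_0$ produced by the proof is large, so
Proposition~\ref{prop:explicit} is the better choice for moderate $p$. All
bounds assume exact arithmetic, and we do not estimate the size of the
weights. We give no algorithm for minimizing $\theta_Z$ on a general set,
although the pointwise bounds apply to any $Z$ that the user supplies.
Finally, we do not claim that the Toeplitz rank bound is optimal, or that
the matrix of Corollary~\ref{cor:hss} can be built in sublinear time.

\section{Extensions}
\label{sec:ext}

Theorem~\ref{thm:main} extends to any polynomial rate of growth at the
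boundary. For $a\ge1$, define $N_{x,a}(f)$ by replacing $1-t$ with $(1-t)^a$
in \eqref{eq:N}.

\begin{proposition}
For each $a\ge1$ there is a constant $C(a)$ such that
Theorem~\ref{thm:main} holds with $N_{x,a}$ in place of $N_x$ and with
$\eta(x)=C(a)(p/(\nu+1))^a\theta_{Z_0}(x)$.
\end{proposition}

\begin{proof}
In Step~1, use $m_c=\lceil25(a+1)H(c)\rceil$ when $H(c)>1$, and let $C_*$
depend on $a$. In the definition of $W$, use the exponents
$\lceil\frac32(a+1)(d(c,w)-s)\rceil$. Step~2 then gives
$|W(0)|\ge e^{-25(a+1)H(c)/2}$, and it gives \eqref{eq:damp} with the power
$a+1$ in place of $2$. If $M(t,h)\le\mu(1-t)^{-a}$, the integral in
\eqref{eq:pompeiu} is bounded by
\[
C\mu\int_0^1\min\{(1-t)^{-a-1},\kappa^{a+1}\}\,dt\le2C\mu\kappa^a.
\]
The same two cases as before bound $|Q(0)/W(0)|\kappa^a$ by
$e^{as}|B(0)|$ times a constant depending on $a$. Step~4 is unchanged.
\end{proof}

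For example, let $f$ be a product of $j$ zero-free univalent functions.
For $|\zeta|=t$, Koebe's theorems give
\[
\Bigl|\frac{f(\psi_x(\zeta))}{f(x)}-1\Bigr|
\le\Bigl(\frac{1+t}{1-t}\Bigr)^{2j}-1\le\frac{4^jt}{(1-t)^{2j}}.
\]
Hence $N_{x,2j}(f)\le4^j|f(x)|$, and such kernels also admit entrywise
relative error bounds with no separation assumption. Our proofs rely on
Blaschke products, and we leave open the corresponding questions for
multiply connected domains and for several variables.

\end{document}
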